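# A self-tuning three-operator splitting algorithm: acceleration without known moduli, with an application to optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a restarted three-operator splitting algorithm for $0\in(A+B+C)(x)$, with $A,B$ maximally monotone and $C$ cocoercive, that selects its own stepsizes. It uses the cocoercivity constant and bounds on the distance to a primal-dual solution; the latter can be estimated during the run. Without knowing any error bound, it matches the guarantee of every restart scheme tuned to primal and dual error bounds at that solution. Against schemes with at most $m$ stages of nondecreasing length and relative tolerances at least $2^{-m}$, the loss is a factor $O(\log^2m)$. If one operator is strongly monotone, a version of the algorithm attains the Davis–Yin rate $O(1/k^2)$ for the squared error without knowing the constant. No linear-span method with a fixed stepsize can guarantee this, whatever inertia it uses. For nondegenerate $L^1$-optimal control problems, where no operator is uniformly monotone, we also obtain $O(1/k^2)$.

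*2020 Mathematics Subject Classification.* 47H05, 47J25, 49M29, 90C25.

*Key words and phrases.* Three-operator splitting, adaptive stepsize, error bound, Halpern iteration, primal-dual splitting, optimal control.

## 1. Introduction

We study the inclusion $0\in(A+B+C)(x)$ in a Hilbert space, where $A$ and $B$ are maximally monotone and $C$ is cocoercive. The three-operator splitting algorithm of Davis and Yin [7] solves it with one resolvent of $A$, one resolvent of $B$ and one value of $C$ per iteration. Forward-backward and Douglas–Rachford splitting are special cases. The speed of these methods depends heavily on the stepsize.

Under strong monotonicity, decreasing stepsizes give the rate $O(1/k^2)$ for the squared error [5, 7]; see [21] for recent accelerated schemes. The stepsizes in [5, 7] are computed from the strong monotonicity constant. Matsushita [16] pointed out that this constant is usually unavailable, and asked for an accelerated variant that does not rely on it. That paper proposes an alternated inertial algorithm with a fixed stepsize and proves weak convergence, with strong convergence under uniform monotonicity. It reports gains on optimal control problems but gives no rate.

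There are many practical rules for adapting the stepsize. They balance residuals [11], compare the sizes of primal and dual variables [14], or estimate a spectral radius [9]. Restarted solvers for linear programming use the ratio of primal and dual displacements [2, 15]. The analyses known to us mainly show that adaptation preserves convergence, or treat special classes such as quadratic problems.

Restart schemes can adapt to unknown growth of a convex objective, in general with logarithmic losses [1, 12, 20, 25]. Restarted Halpern iterations for monotone problems are analyzed in a fixed metric in [8, 19]. These analyses follow a single distance. A splitting method has two, a primal and a dual one. They may shrink at different unknown speeds, and the appropriate stepsize is their ratio.

We show that this ratio can be tracked at almost no cost. Our main results, Theorem 3.7 and Corollary 3.8, compare one algorithm with all restart schemes certified by error bounds at a given solution. The algorithm uses the cocoercivity constant and two distance bounds, and Remark 3.10 removes the need for the latter. For a target primal error $\delta\to0$, the consequences are as follows.

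- If one of $A,B,C$ is strongly monotone, the squared error is $O(1/k^2)$, and the constant need not be known. This answers the question of [16].
- Suppose the problem has primal and dual growth of orders $p,q\ge2$, with $1/p+1/q<1$ and with $C=0$ or $q\ge p$. Then $O(\delta^{-(p-1-p/q)})$ evaluations suffice if only $p$ and $q$ are known. If they are also unknown, the loss is $O((\log\log(1/\delta))^2)$. The exponent is optimal among linear-span methods.
- If some unknown admissible stepsize gives a linear error bound at an isolated solution, the corresponding linear rate is attained with the same loss.
- On nondegenerate $L^1$-optimal control problems the squared error is $O(1/k^2)$. For the three-operator algorithm of [16], with the same splitting and Lipschitz initial data, it is at least $c/k$.

The displacement ratio comes from [2]. Searching for a self-consistent stepsize by bisection on a logarithmic scale comes from Carmon and Hinder [4], who used it for stochastic gradient descent. The new ingredient is Lemma 3.6. It shows that the dominant displacement of a sufficiently long trial is bounded by the unknown error radius in the same variable, however badly the stepsize was chosen.

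Section 2 collects preliminaries. Section 3 contains the algorithm, its rates and the lower bounds. Section 4 treats primal-dual splitting, Section 5 treats optimal control, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, logarithms have base 2, and inequalities between pairs are componentwise. We refer to [3] for monotone operator theory.

If $A$ is maximally monotone, then $J_{\gamma A}=(I+\gamma A)^{-1}$ and $I-J_{\gamma A}$ are everywhere defined and firmly nonexpansive. We say that $A$ has *modulus* $\mu t^p$ if
$$\langle x-y,x^*-y^*\rangle\ge\mu\|x-y\|^p\qquad\text{for all }(x,x^*),(y,y^*)\in\operatorname{gr}A .$$
The case $p=2$ is strong monotonicity. An operator $C$ is $\beta$-*cocoercive* if $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. We allow $\beta=\infty$ when $C=0$. Stepsizes are finite numbers $\gamma\in(0,\beta]$, and for these $I-\gamma C$ is nonexpansive.

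Let $A,B$ be maximally monotone and let $C$ be $\beta$-cocoercive. Define
$$T_\gamma=I-J_{\gamma A}+J_{\gamma B}(2J_{\gamma A}-I-\gamma CJ_{\gamma A})$$
and, on $\mathcal H\times\mathcal H$,
$$M(w_1,w_2)=\big((B+C)w_1+w_2\big)\times\big(A^{-1}w_2-w_1\big).$$
An *evaluation* is one application of some $T_\gamma$. The first components of the zeros of $M$ are the zeros of $A+B+C$.

**Proposition 2.1.** *The operator $M$ is maximally monotone and $T_\gamma$ is nonexpansive. The map $\bar w\mapsto\bar w_1+\gamma\bar w_2$ is a bijection from $M^{-1}(0)$ onto $\operatorname{Fix}T_\gamma$, with inverse $\bar z\mapsto(J_{\gamma A}\bar z,(\bar z-J_{\gamma A}\bar z)/\gamma)$.*

Indeed, $M$ is the sum of a maximally monotone product operator and a bounded skew operator. The map $T_\gamma$ is averaged for $\gamma<2\beta$ by [7]. The last assertion follows from the definition of the resolvents.

We use Halpern's iteration [10] in the following known form [8, 13], and include the short proof.

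**Proposition 2.2.** *Let $T$ be nonexpansive, $\bar z\in\operatorname{Fix}T$, and*
$$z_k=\frac1{k+1}z_0+\frac k{k+1}Tz_{k-1}\qquad(k\ge1).\tag{2.1}$$
*Then $\|z_k-\bar z\|\le\|z_0-\bar z\|$ and $\|z_k-Tz_k\|\le\frac2{k+2}\|Tz_k-z_0\|$ for all $k\ge0$.*

*Proof.* The first bound follows by induction. Put $g_k=z_k-Tz_k$ and $e_k=z_k-z_0$. Then
$$e_k-e_{k-1}=-\frac{e_k}k-g_{k-1}=-\frac{e_{k-1}+kg_{k-1}}{k+1}.$$
Nonexpansiveness gives $\|g_k-g_{k-1}\|^2\le2\langle g_k-g_{k-1},e_k-e_{k-1}\rangle$. Use the first expression against $g_k$ and the second against $g_{k-1}$. This shows that $(k+1)(k\|g_k\|^2+2\langle g_k,e_k\rangle)$ is nonincreasing. It vanishes at $k=0$. Substituting $e_k=g_k+Tz_k-z_0$ gives the second bound. □

## 3. Self-tuning three-operator splitting algorithm and convergence results

**Problem 3.1.** Let $A,B,C$ be as in Section 2. We are given $a^0\in\mathcal H\times\mathcal H$ and $R=(R_1,R_2)>0$ with $R_1\le\beta R_2$, such that some zero $\bar w$ of $M$ satisfies
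$$\|\bar w_i-a^0_i\|\le R_i\qquad(i=1,2).$$
Approximate the solution $\bar w_1$ of $0\in(A+B+C)(x)$.

**Algorithm 3.2.** Choose positive integers $N_j$ and pairs $\varepsilon^j>0$. In stage $j=1,2,\dots$, write $a=a^{j-1}$, $N=N_j$ and $\varepsilon=\varepsilon^j$.

*Trial with stepsize $\gamma$.* Apply (2.1) to $T_\gamma$ from $z_0=a_1+\gamma a_2$, and put $z=z_{N-1}$. Compute
$$x=J_{\gamma A}z,\qquad w_2=\frac{z-x}\gamma,\qquad w_1=J_{\gamma B}(x-\gamma w_2-\gamma Cx),$$
$$d_i=\max\{\|w_i-a_i\|,\varepsilon_i\},\qquad\sigma_1=\max\{d_1,\gamma d_2\},\qquad\sigma_2=\sigma_1/\gamma .$$
A trial costs $N$ evaluations. Its *type* is given by the first rule that applies:

- (T1) If $\gamma=\beta$ or $\sigma_1>12R_1$, the type is 2.
- (T2) If $\sigma_2>12R_2$, the type is 1.
- (T3) The type is 1 if $d_1>\gamma d_2$, and 2 otherwise.

*Search.* Let $\gamma_l=\min\{2^l\varepsilon_1/\varepsilon_2,\beta\}$ for $l\in\mathbb Z$, and try $l=0$. If its type is 1, try $l=1,2,4,\dots$ until type 2 occurs. Otherwise try $l=-1,-2,-4,\dots$ until type 1 occurs. Then bisect between the last two indices to find $l$ of type 1 with $l+1$ of type 2.

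*Update.* Of the trials $l$ and $l+1$, accept one with the smaller $\sigma_2$. Let $a_i^j$ be the projection of its $w_i$ onto the closed ball with center $a_i^0$ and radius $R_i$.

### 3.1. Convergence analysis

The following notion records the regularity of the problem at $\bar w$, scale by scale. It is not an input of the algorithm.

**Definition 3.3.** A *schedule* is a finite or infinite sequence of positive pairs $2R=\rho^0\ge\rho^1\ge\cdots$ with $\rho_1^j\le\beta\rho_2^j$, together with numbers $\kappa_j>0$ for $j\ge1$, with the following property. Whenever $v\in Mw$ and
$$\|w_i-\bar w_i\|\le13\rho_i^{j-1}\ \ (i=1,2),\qquad\|v_1\|\le\frac{\rho_2^{j-1}}{\kappa_j},\qquad\|v_2\|\le\frac{\rho_1^{j-1}}{\kappa_j},\tag{3.1}$$
we have
$$\min\{\|w_i-\bar w_i\|,\,2R_i\}\le\rho_i^j\qquad(i=1,2).\tag{3.2}$$

**Remark 3.4.**

- Condition (3.2) is empty for a component with $\rho_i^j=2R_i$. Thus no dual regularity is needed if $\rho_2^j\equiv2R_2$. Also, *trivial stages* with $\rho^j=2R$ and arbitrary $\kappa_j$ may be placed in front of any schedule.
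- A user who knew a schedule would make one trial per stage, with $\gamma=\rho_1^{j-1}/\rho_2^{j-1}$ and $N=\lceil24\kappa_j\rceil$. By Lemma 3.5 below, this reduces the errors from $\rho^{j-1}$ to $\rho^j$. We therefore regard $\sum_j\kappa_j$ as the cost of the tuned method.

**Lemma 3.5.** *Suppose $\|a_i-\bar w_i\|\le\rho_i$ for $i=1,2$, and $\varepsilon\le\rho$. For every trial there is $v\in Mw$ with*
$$\|w_i-a_i\|\le\sigma_i,\qquad\|v_1\|\le\frac{4\sigma_2}N,\qquad\|v_2\|\le\frac{4\sigma_1}N .\tag{3.3}$$
*Moreover,*
$$\sigma_1\le3(\rho_1+\gamma\rho_2),\qquad\text{and hence}\qquad\min\{\sigma_1/\rho_1,\ \sigma_2/\rho_2\}\le6.\tag{3.4}$$

*Proof.* Put $v_2=x-w_1=z-T_\gamma z$ and $v_1=\gamma^{-1}\big((I-\gamma C)x-(I-\gamma C)w_1\big)$. The two resolvent steps give $x\in A^{-1}w_2$ and $v_1-w_2\in(B+C)w_1$. Thus $v\in Mw$, and $\gamma\|v_1\|\le\|v_2\|$. Since $T_\gamma z=w_1+\gamma w_2$, we have $\|T_\gamma z-z_0\|\le2\sigma_1$. Proposition 2.2 now gives (3.3).

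Let $\bar z=\bar w_1+\gamma\bar w_2$ and $r=\rho_1+\gamma\rho_2$. Then $\|T_\gamma z-\bar z\|\le\|z-\bar z\|\le r$. Nonexpansiveness of $I-J_{\gamma A}$ gives $\gamma\|w_2-\bar w_2\|\le r$, and so $\|w_1-\bar w_1\|\le2r$. Hence $\sigma_1\le3r$. Dividing by $\sigma_1=\gamma\sigma_2$ gives $1\le3\rho_1/\sigma_1+3\rho_2/\sigma_2$, which proves (3.4). □

By (3.4), at least one of the observed numbers $\sigma_i$ is at most six times the unknown radius $\rho_i$. The next lemma shows that the type identifies such an index.

**Lemma 3.6.** *Fix a schedule and a stage $j$, and put $\rho=\rho^{j-1}$, $\kappa=\kappa_j$. Suppose that the hypotheses of Lemma 3.5 hold and $N\ge130\kappa$. Then every trial of type $i$ satisfies $\sigma_i\le6\rho_i$.*

*Proof.* If $\gamma=\beta$, then $\rho_1\le\gamma\rho_2$, and (3.4) gives $\sigma_2\le6\rho_2$. If $\sigma_i>12R_i\ge6\rho_i$ for one index, (3.4) gives the bound for the other. This settles (T1) and (T2).

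Under (T3), a trial of type $i$ has $\sigma_i=d_i\le12R_i$. The rest of the argument is symmetric in the two indices, so let $i=1$. Suppose that $t=\sigma_1/\rho_1>6$. Then
$$\rho_1<2R_1,\qquad\|w_1-a_1\|=t\rho_1,\qquad\sigma_2\le6\rho_2 .$$

Change variables by
$$\hat w_i=(w_i-\bar w_i)/\rho_i,\qquad\hat v_1=v_1/\rho_2,\qquad\hat v_2=v_2/\rho_1 .$$
This transforms $M$ into a maximally monotone operator $\hat M$ with $0\in\hat M0$. By (3.3),
$$\|\hat w_1\|\ge t-1,\qquad\|\hat w_2\|\le7,\qquad\|\hat v_1\|\le24/N,\qquad\|\hat v_2\|\le4t/N .$$
This point need not satisfy (3.1), so we construct one that does. Let
$$s=2/\|\hat w_1\|,\qquad y=J_{\kappa\hat M}(s\hat w),\qquad h=s\hat w-y .$$
Then $h/\kappa\in\hat My$, $s<2/5$ and $st<12/5$. Consequently $s\|\hat v_i\|\le48/(5N)$ for $i=1,2$, and
$$s\|\hat v\|<\frac{14}N,\qquad s|\langle\hat v,\hat w\rangle|\le\frac{48}N+\frac{7\cdot48}{5N}<\frac{116}N .$$

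Monotonicity gives
$$\langle h/\kappa,y\rangle\ge0,\qquad\langle h/\kappa-\hat v,\,y-\hat w\rangle\ge0 .$$
Adding these with weights $1-s$ and $s$, we obtain
$$\frac{\|h\|^2}\kappa\le s\langle\hat v,\hat w-y\rangle=s(1-s)\langle\hat v,\hat w\rangle+s\langle\hat v,h\rangle<\frac{116+14\|h\|}N .$$
Since $N\ge130\kappa$, this forces $\|h\|<1$. Therefore $1<\|y_1\|<3$, $\|y_2\|<4$ and $\|h_i/\kappa\|<1/\kappa$.

In the original variables, the pair $(y,h/\kappa)$ satisfies (3.1), and its primal error exceeds $\rho_1$. Since also $2R_1>\rho_1\ge\rho_1^j$, this contradicts (3.2). □

**Theorem 3.7.** *Consider Algorithm 3.2 for Problem 3.1. Let $(\rho^j,\kappa_j)$ be any schedule such that $N_j\ge130\kappa_j$ and $\varepsilon^j\le\rho^{j-1}$ for $j\le n$. Then the following hold for $1\le j\le n$:*

(i) *Stage $j$ makes at most $3+2\log\log\big(6\max_i\rho_i^{j-1}/\varepsilon_i^j\big)$ trials.*

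(ii) *The accepted point $w$ has a residual $v\in Mw$ with $\|v_1\|\le48\rho_2^{j-1}/N_j$ and $\|v_2\|\le48\rho_1^{j-1}/N_j$.*

(iii) *$\|a_i^j-\bar w_i\|\le\rho_i^j$ for $i=1,2$.*

*Proof.* The bound in (iii) holds for $j=0$. Assume it for $j-1$, and use the notation of Lemma 3.6.

(i) If trial $l$ has type 1, then $\gamma_l<\beta$ and $2^l\varepsilon_1=\gamma_l\varepsilon_2\le\sigma_1\le6\rho_1$. If it has type 2, then $2^{-l}\varepsilon_2\le\varepsilon_1/\gamma_l\le\sigma_2\le6\rho_2$. Put $\ell=\log(6\max_i\rho_i/\varepsilon_i)$. Every $l>\ell$ therefore has type 2, and every $l<-\ell$ has type 1. The doubling phase, including $l=0$, takes at most $3+\log\ell$ trials, and the bisection takes at most $\log\ell$. The bisection keeps type 1 at the left endpoint and type 2 at the right endpoint, so the type need not be monotone in $l$.

(ii) Let $\sigma$ and $\sigma'$ belong to the final trials $l$ and $l+1$. By Lemma 3.6, $\sigma_1\le6\rho_1$ and $\sigma_2'\le6\rho_2$. If $l$ is accepted, then $\sigma_2\le\sigma_2'\le6\rho_2$. If $l+1$ is accepted, then
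$$\sigma_1'=\gamma_{l+1}\sigma_2'\le2\gamma_l\sigma_2=2\sigma_1\le12\rho_1 .$$
In both cases the accepted pair is at most $12\rho$, and (3.3) gives (ii).

(iii) The accepted point satisfies $\|w_i-\bar w_i\|\le13\rho_i$. Together with (ii), this gives (3.1), and hence (3.2). The ball used in the update contains $\bar w_i$ and has diameter $2R_i$. Thus
$$\|a_i^j-\bar w_i\|\le\min\{\|w_i-\bar w_i\|,2R_i\}\le\rho_i^j .\qquad\square$$

It remains to choose $N_j$ and $\varepsilon^j$. Given an integer $m\ge2$, the *universal version* runs rounds $Q=1,2,4,\dots$. Round $Q$ applies Algorithm 3.2 from $a^0$ for $n_Q=\min\{m,Q\}$ stages, with
$$N_j=\Big\lceil\frac Q{n_Q+1-j}\Big\rceil,\qquad\varepsilon^j=2^{1-m}R .$$

**Corollary 3.8.** *Suppose there is a schedule with $n\le m$ stages, $1\le\kappa_1\le\dots\le\kappa_n$ and $\rho^n\ge2^{1-m}R$. Put $K=\sum_j\kappa_j$. Then every round $Q\ge130K$ of the universal version ends with errors at most $\rho^n$. The first such round is completed within $O(K\log^2m)$ evaluations in total, with an absolute constant.*

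*Proof.* For such a round, $n\le K\le Q$, so $n\le n_Q$. Place $n_Q-n$ trivial stages in front of the schedule. For $t\le n$, the $t$-th stage from the end has $\kappa_{n+1-t}\le K/t$, and its trials have length at least $Q/t$. Thus Theorem 3.7(iii) applies.

Theorem 3.7(i), applied to a schedule of trivial stages only, shows that every stage of every round makes $O(\log m)$ trials. Since $\sum_jN_j=O(Q\log m)$, round $Q$ costs $O(Q\log^2m)$. Summing over the rounds proves the claim. □

If the schedule is known up to a constant factor in $\kappa_j$, the loss does not depend on the accuracy. Let $a(k)$ denote the last $a^j$ computed within $k$ evaluations.

**Corollary 3.9.** *Let $\theta_1,\theta_2\in(0,1]$ and $\theta>1$ be given. Suppose that*
$$\rho^j=(2R_1\theta_1^j,\,2R_2\theta_2^j),\qquad\kappa_j=\Lambda\theta^j$$
*is a schedule for some unknown $\Lambda\ge4$. With $N_j=\lceil\theta^j\rceil$ and $\varepsilon^j=\rho^{j-1}$,*
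$$\|a_1(k)-\bar w_1\|\le2R_1\Big(\frac{c\,\Lambda\log\log\Lambda}k\Big)^{\log(1/\theta_1)/\log\theta}\qquad(k\ge1),$$
*where $c$ depends only on $\theta_1,\theta_2,\theta$.*

*Proof.* Place $j_0=\lceil\log(130\Lambda)/\log\theta\rceil$ trivial stages in front of the schedule. Theorem 3.7 applies, and the ratio in its part (i) is at most $(\min_i\theta_i)^{-j_0}$. Each stage therefore makes $O(\log\log\Lambda)$ trials. If $a(k)=a^j$, then $k=O(\theta^{j+1}\log\log\Lambda)$, while $\|a_1^j-\bar w_1\|\le2R_1\theta_1^{j-j_0}$. Eliminating $j$ gives the bound. □

**Remark 3.10.** The radii need not be supplied. Fix $\gamma_0\le\beta$ and $z_0\notin\operatorname{Fix}T_{\gamma_0}\neq\emptyset$, and put $a^0=(J_{\gamma_0A}z_0,(z_0-J_{\gamma_0A}z_0)/\gamma_0)$. Run (2.1) for $T_{\gamma_0}$ alongside the algorithm, one step per evaluation. Let $R_1$ be the least integer power of 2 that bounds all $\|z_l-z_0\|$ seen so far, and let $R_2=R_1/\gamma_0$. Start the algorithm afresh whenever $R$ changes.

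By Proposition 2.2, $(z_l)$ is bounded and $z_l-T_{\gamma_0}z_l\to0$. Hence $R$ is eventually constant, and a weak cluster point $\bar z$ is a fixed point with $\|\bar z-z_0\|\le R_1$. The corresponding zero $\bar w$ satisfies the requirements of Problem 3.1. For this zero and the final $R$, our evaluation counts remain valid after doubling them and adding a constant that does not depend on the accuracy.

### 3.2. Rates of convergence

For $v\in Mw$, put $\Delta=\langle v,w-\bar w\rangle$. We have $w_2\in A(w_1+v_2)$ and $v_1-w_2\in(B+C)w_1$, and
$$\Delta=\langle w_2-\bar w_2,\,w_1+v_2-\bar w_1\rangle+\langle v_1-w_2+\bar w_2,\,w_1-\bar w_1\rangle .\tag{3.5}$$
Both terms are nonnegative. Under (3.1),
$$\Delta\le26\rho_1^{j-1}\rho_2^{j-1}/\kappa_j .\tag{3.6}$$

**Assumption 3.11.** There are $p\in[2,\infty)$, $q\in[2,\infty]$ and $\mu,\nu>0$ such that, whenever $v\in Mw$ and $\|w_i-\bar w_i\|\le26R_i$ for $i=1,2$:

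- (A1) $\Delta\ge\mu(\|w_1-\bar w_1\|-\|v_2\|)_+^p$;
- (A2) $\Delta\ge\nu(\|w_2-\bar w_2\|-\|v_1\|)_+^q$, if $q<\infty$.

In addition, $\beta=\infty$ or $q\ge p$.

By (3.5), (A1) holds if any one of $A,B,C$ has modulus $\mu t^p$. Condition (A2) holds if $A^{-1}$ or $(B+C)^{-1}$ has modulus $\nu t^q$, and it is void for $q=\infty$.

**Theorem 3.12.** *Let Assumption 3.11 hold and put $\vartheta=1-1/p-1/q$. Then the following hold:*

(i) *If $\vartheta>0$, the parameters of Corollary 3.9 with $(\theta_1,\theta_2,\theta)=(4^{-1/p},4^{-1/q},4^\vartheta)$ give*
$$\|a_1(k)-\bar w_1\|=O(k^{-1/(p\vartheta)}).$$
*In particular, if one of $A,B,C$ is $\mu$-strongly monotone, then $N_j=2^j$ and $\varepsilon^j=(2^{2-j}R_1,2R_2)$ give*
$$\|a_1(k)-\bar w_1\|\le\frac ck\Big(R_1+\frac{R_2}\mu\Big)\log\log\Big(4+\frac{R_2}{\mu R_1}\Big)$$
*with an absolute constant $c$.*

(ii) *If $\vartheta>0$, the universal version with $m=\lceil\log^2(1/\delta)\rceil$ reaches primal error $\delta$ within*
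$$O\big(\delta^{-p\vartheta}(\log\log(1/\delta))^2\big)$$
*evaluations as $\delta\to0$.*

(iii) *If $p=q=2$, the same algorithm reaches primal error $\delta$ within*
$$O\Big(\Big(1+\frac1{\mu\beta}+\frac1{\sqrt{\mu\nu}}\Big)\log\frac1\delta\,\Big(\log\log\frac1\delta\Big)^2\Big)$$
*evaluations for all sufficiently small $\delta$, with an absolute constant.*

*Proof.* (i) and (ii) Let $g=\min\{\mu R_1^p,\nu R_2^q\}$, omitting the second entry if $q=\infty$. Define
$$\rho^j=(2R_14^{-j/p},\,2R_24^{-j/q}),\qquad\kappa_j=\Lambda4^{j\vartheta},\qquad\Lambda=4+416R_1R_2/g .$$
Then $\rho_1^j\le\beta\rho_2^j$ and $\rho^{j-1}\le2\rho^j$. Under (3.1), we obtain $\|v_2\|\le\rho_1^j/2$, $\|v_1\|\le\rho_2^j/2$ and, by (3.6), $\Delta\le g4^{-j}$.

Since $g4^{-j}\le\mu(\rho_1^j/2)^p$, (A1) gives $\|w_1-\bar w_1\|\le\rho_1^j$. For $q<\infty$, (A2) gives the dual bound in the same way, and for $q=\infty$ that bound is void. Thus we have a schedule, and Corollary 3.9 proves (i). The strongly monotone case is $p=2$, $q=\infty$, where $R_1\Lambda=4R_1+416R_2/\mu$.

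The first $n$ with $\rho_1^n\le\delta$ is $O(\log(1/\delta))$. It satisfies $\rho^n\ge2^{1-n}R$ and $\sum_{j\le n}\kappa_j=O(\delta^{-p\vartheta})$. Corollary 3.8 proves (ii).

(iii) Let $\gamma_*=\min\{\beta,\sqrt{\nu/\mu}\}$ and
$$s_j=2^{1-j}\max\{R_1,\gamma_*R_2\},\qquad\rho^j=\big(\min\{2R_1,s_j\},\ \min\{2R_2,s_j/\gamma_*\}\big).\tag{3.7}$$
Take $\kappa_j=\kappa=4+416/(\mu\gamma_*)$. Under (3.1), both $\|v_2\|$ and $\gamma_*\|v_1\|$ are at most $2s_j/\kappa\le s_j/2$, and
$$\Delta\le\frac{104s_j^2}{\gamma_*\kappa}\le\mu\Big(\frac{s_j}2\Big)^2\le\nu\Big(\frac{s_j}{2\gamma_*}\Big)^2 .$$
So (A1) and (A2) imply (3.2). Apply Corollary 3.8 with $n=\lceil\log(s_0/\delta)\rceil$. □

The next result needs no growth of $\Delta$.

**Corollary 3.13.** *Suppose there are $\gamma_*\in(0,\beta]$ and $\Gamma\ge1$ such that, with $\bar z=\bar w_1+\gamma_*\bar w_2$ and $s_0$ as in (3.7),*
$$\|z-\bar z\|\le\Gamma\|z-T_{\gamma_*}z\|\qquad\text{whenever }\|z-\bar z\|\le27s_0 .$$
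*Then, for all sufficiently small $\delta$, the algorithm in Theorem 3.12(ii) reaches primal error $\delta$ within $O(\Gamma\log(1/\delta)(\log\log(1/\delta))^2)$ evaluations.*

*Proof.* Use (3.7) with $\kappa_j=\kappa=6\Gamma+2$. Given (3.1), put $x=w_1+v_2$ and $z=x+\gamma_*w_2$. Then $x=J_{\gamma_*A}z$ and $\|z-\bar z\|\le27s_0$. Moreover,
$$w_1=J_{\gamma_*B}\big((I-\gamma_*C)w_1-\gamma_*w_2+\gamma_*v_1\big).$$
Comparing this with the second resolvent in $T_{\gamma_*}z$ gives
$$\|z-T_{\gamma_*}z\|\le2\|v_2\|+\gamma_*\|v_1\|\le6s_j/\kappa .$$
Hence $\|x-\bar w_1\|$ and $\gamma_*\|w_2-\bar w_2\|$ are at most $6\Gamma s_j/\kappa$. Together with $\|x-w_1\|\le2s_j/\kappa$, this proves (3.2). Apply Corollary 3.8. □

**Remark 3.14.** Two consecutive steps of [16, Algorithm 3.2], starting at an even iterate $z$, are relaxed steps of $T_\gamma$ with parameters $(1+\alpha)\lambda$ and $\lambda$. Under the assumptions there, both steps are nonexpansive and both parameters are below 2. They therefore move $z$ by at most $4\|z-T_\gamma z\|$.

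Suppose that for some $\gamma=\gamma_*\le\beta$, $\lambda$ and $\alpha$, they contract the distance to $\bar z$ by a factor $1-\eta$ on the ball above. Then Corollary 3.13 applies with $\Gamma=4/\eta$. Thus the universal version matches the best such linear rate up to the $\log\log$ factors.

### 3.3. Lower bounds

Let $C=0$ and $a^0=0$. A *span method* calls one resolvent at a time, at a point in the linear span of the earlier answers, and returns a point in that span. Algorithm 3.2 is a span method. So are the relaxed, inertial and anchored variants of three-operator splitting started at the origin. Part (i) below adapts the standard chain construction [18, 24].

**Proposition 3.15.** *Fix $\mu,\nu,R_1,R_2>0$.*

(i) *Let $p\in[2,\infty)$, $q\in[2,\infty]$ and $\vartheta>0$. There is $c>0$ with the following property. For each $k$, some instance of Problem 3.1 satisfies Assumption 3.11 and forces every span method to have error at least $ck^{-1/(p\vartheta)}$ after $k$ calls.*

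(ii) *Fix $\gamma>0$. For each sufficiently large $k$, there is an instance with $A$ $\mu$-strongly monotone on which every span method that uses only the stepsize $\gamma$ has squared error at least $\gamma R_2^2/(16\mu k)$ after $k$ calls.*

*Proof.* (i) Let $n=2k$ and $\tau=c_0n^{-1/(p\vartheta)}$. In $\mathbb R^n$, put
$$U=\{x:x_{2i-1}=x_{2i},\ 1\le i\le k\},\qquad V=\{x:x_1=\tau/\sqrt n,\ x_{2i}=x_{2i+1},\ 1\le i<k\}.$$
The map $F_p(x)=\|x\|^{p-2}x$ has modulus $2^{2-p}t^p$. Let $\mu'=2^{p-2}\mu$ and $\nu'=2^{q-2}\nu$. With $N_U,N_V$ the normal cone operators, define
$$A=N_U+\mu'F_p,\qquad B=(N_V^{-1}+\nu'F_q)^{-1},$$
and take $B=N_V$ if $q=\infty$. These operators satisfy Assumption 3.11.

Here $B=\partial h$, where $h$ is a positive multiple of $\operatorname{dist}(\cdot,V)^{q/(q-1)}$, or the indicator of $V$ if $q=\infty$. The minimizer $\bar x$ of $\mu'\|x\|^p/p+h(x)$ on $U$ gives a zero $(\bar x,-b)$ of $M$. The constant vector with entries $\tau/\sqrt n$ lies in $U\cap V$, so $\|\bar x\|\le\tau$.

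The vector $b$ is normal to $V$, so $b_{2i}=-b_{2i+1}$ for $i<k$, and $b_n=0$. Summing the numbers $b_{2i-1}+b_{2i}$ from the end gives $|b_i|\le\|P_Ub\|_{\ell^1}$ for all $i$, where $P_U$ is the projection onto $U$. Since $P_Ub=-\mu'F_p(\bar x)$,
$$\|b\|\le n\mu'\tau^{p-1}\le\mu'c_0^{p-1}.$$
Thus the radii $R_1,R_2$ are valid for small $c_0$.

For $q<\infty$, telescoping along the chain gives
$$\Big|\bar x_i-\frac\tau{\sqrt n}\Big|\le\sqrt n\operatorname{dist}(\bar x,V)=\sqrt n\,\nu'\|b\|^{q-1}\le\frac\tau{\sqrt n}\,\nu'(\mu')^{q-1}c_0^{pq\vartheta}.$$
For $q=\infty$ the left side is zero. So $\bar x_i\ge\tau/(2\sqrt n)$ for all $i$ if $c_0$ is small, independently of $n$.

For every stepsize, $J_{\gamma A}z$ is a multiple of $P_Uz$, and $J_{\gamma B}z$ lies between $z$ and $P_Vz$. After $k$ calls, all available vectors are therefore supported on the first $k$ coordinates. The error is at least $\tau/\sqrt8$.

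(ii) Regard the complex space $\ell^2$ as a real Hilbert space, and let $S$ be the right shift. Choose $\alpha\in\mathbb C$ with $\operatorname{Re}\alpha=\mu$ and $|\alpha|^2=8k\mu/\gamma$. Let $A=\alpha I$, and define $B$ by
$$J_{\gamma B}z=\tfrac12(z+Sz+\tau e_1).$$
This map is firmly nonexpansive, so $B$ is maximally monotone.

With $\zeta=(1-\gamma\alpha)/(1+\gamma\alpha)$, the fixed point of $T_\gamma$ is $\bar z=\tau(1,\zeta,\zeta^2,\dots)$. Hence $\bar w_1=\bar z/(1+\gamma\alpha)$ and $\bar w_2=\alpha\bar w_1$. Choose $\tau$ so that $\|\bar w_2\|=R_2$. Then $\|\bar w_1\|^2=\gamma R_2^2/(8\mu k)$, which is at most $R_1^2$ for large $k$.

After $k$ calls, only the first $k$ coordinates can be nonzero. The squared error is thus at least $|\zeta|^{2k}\|\bar w_1\|^2$. Finally,
$$|\zeta|^2=1-\frac{4\gamma\mu}{|1+\gamma\alpha|^2}\ge1-\frac1{2k},$$
so $|\zeta|^{2k}\ge1/2$. □

## 4. A primal-dual splitting algorithm and convergence results

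Theorem 3.7 uses only the maximal monotonicity of $M$ and Lemma 3.5. We now verify that lemma for the method of Condat and Vũ [6, 22], which contains the Chambolle–Pock method [5].

**Problem 4.1.** Let $A$ and $B$ be maximally monotone on Hilbert spaces $\mathcal H$ and $\mathcal G$, respectively. Let $C$ be $\beta$-cocoercive on $\mathcal H$, and let $L\colon\mathcal H\to\mathcal G$ be linear, scaled so that $\|L\|\le1$. Find $x$ with $0\in Ax+Cx+L^*BLx$.

In this section,
$$M(w)=(Aw_1+Cw_1+L^*w_2)\times(B^{-1}w_2-Lw_1),$$
and $a^0,R,\bar w$ are as in Problem 3.1.

**Algorithm 4.2.** Define $\mathbf T_\gamma z=y$ by
$$y_1=J_{(\gamma/2)A}\Big(z_1-\frac\gamma2(Cz_1+L^*z_2)\Big),\qquad y_2=J_{B^{-1}/(2\gamma)}\Big(z_2+\frac1{2\gamma}L(2y_1-z_1)\Big).$$
Follow Algorithm 3.2, except that a trial applies (2.1) to $\mathbf T_\gamma$ from $a$ for $3N-1$ steps. If $z$ is the resulting point, the trial returns $w=\mathbf T_\gamma z$.

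**Theorem 4.3.** *Theorem 3.7, Corollaries 3.8 and 3.9, and Theorem 3.12 hold for Algorithm 4.2, where the strongly monotone operator in Theorem 3.12(i) is now $A$ or $C$. Condition* (A1) *holds if $A$ or $C$ has modulus $\mu t^p$, and* (A2) *holds if $B^{-1}$ has modulus $\nu t^q$.*

*Proof.* Put $\mathbf Cw=(Cw_1,0)$ and
$$D=\begin{pmatrix}\gamma^{-1}I&0\\0&\gamma I\end{pmatrix},\qquad W=\begin{pmatrix}2\gamma^{-1}I&-L^*\\-L&2\gamma I\end{pmatrix}.$$
Then $D\preceq W\preceq3D$ and $\mathbf T_\gamma=J_{W^{-1}(M-\mathbf C)}(I-W^{-1}\mathbf C)$. Write $\|w\|_W^2=\langle w,Ww\rangle$, and similarly for other positive operators. Since $\gamma\le\beta$, the map $W^{-1}\mathbf C$ is 1-cocoercive in this norm. Both factors of $\mathbf T_\gamma$ are therefore nonexpansive in it.

The vector $v=W(z-w)-\mathbf Cz+\mathbf Cw$ belongs to $Mw$, and $\|v\|_{W^{-1}}\le\|z-w\|_W$. By Proposition 2.2,
$$\|v\|_{D^{-1}}\le\sqrt3\cdot\frac2{3N}\|w-a\|_W\le\frac2N\|w-a\|_D\le\frac2N\sqrt{2\sigma_1\sigma_2},$$
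which gives (3.3).

Also, $\|w-\bar w\|_W\le\|a-\bar w\|_W$. Hence
$$\sqrt\gamma\,\|w-a\|_D\le(1+\sqrt3)(\rho_1+\gamma\rho_2),$$
which gives (3.4). The proofs in Section 3 now apply. The last assertion holds because the skew terms cancel in $\Delta$. □

## 5. Application to $L^1$-optimal control

We consider the minimum-fuel problem of [16, 17], without discretizing time.

**Problem 5.1.** For the system $\dot x=Fx+bu$ in $\mathbb R^d$, minimize $\int_0^{t_f}|u(t)|\,dt$ subject to $|u|\le1$, $x(0)=\xi$ and $x(t_f)=0$.

Let $\mathcal H=L^2(0,t_f)$ and
$$\psi(t)=e^{F(t_f-t)}b,\qquad\Phi u=\int_0^{t_f}\psi(t)u(t)\,dt,\qquad V=\{u:\Phi u=-e^{Ft_f}\xi\}.$$
Take $A=\partial f$, where $f$ is the $L^1$ norm plus the indicator of $\{|u|\le1\}$. Take $B=N_V$ and $C=0$, and let $M$ be as in Section 2.

The inclusion $\varphi\in Au$ acts pointwise. It gives $u(t)=-1,0,1$ when $\varphi(t)<-1$, $|\varphi(t)|<1$, $\varphi(t)>1$, respectively, and it fills in the jumps at $\varphi(t)=\pm1$. If $(\bar u,\bar\varphi)$ is a zero of $M$, then $\bar u$ is optimal and $\bar\varphi=\Phi^*\bar\eta=\langle\bar\eta,\psi(\cdot)\rangle$ for some $\bar\eta\in\mathbb R^d$.

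**Assumption 5.2.** The operator $M$ has a zero $\bar w=(\bar u,\bar\varphi)$ with the following properties. The solutions of $|\bar\varphi(t)|=1$ in $[0,t_f]$ are finitely many interior points $t_l$. At each of them $\bar\varphi'(t_l)\ne0$, and the vectors $\psi(t_l)$ span $\mathbb R^d$.

For example, this holds for the double integrator with $\xi=(1,1)$ and $t_f=5$. There $\bar\varphi(t)=(t-3)/\sqrt{5/2}$, and the switching times are $3\pm\sqrt{5/2}$. Neither $A$ nor $B$ is uniformly monotone.

**Theorem 5.3.** *Let Assumption 5.2 hold, and let $a^0,R$ be as in Problem 3.1. Then the following hold:*

(i) *The parameters of Corollary 3.9 with $(\theta_1,\theta_2,\theta)=(\frac12,\frac14,2)$ give $\|a_1(k)-\bar u\|^2=O(k^{-2})$. The universal version with $m=\lceil\log^2(1/\delta)\rceil$ reaches error $\delta$ within $O(\delta^{-1}(\log\log(1/\delta))^2)$ evaluations.*

(ii) *Fix $\gamma>0$ and a Lipschitz function $z_0$. Let $z_{k+1}=z_k+\lambda_k(T_\gamma z_k-z_k)$ with arbitrary $\lambda_k\in[0,2]$. Then there is $c>0$ such that both $x_k=J_{\gamma A}z_k$ and $y_k=P_V(2x_k-z_k)$ have squared distance at least $c/(k+1)$ from $\bar u$.*

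By Remark 3.14, part (ii) covers the alternated inertial three-operator algorithm of [16] for this splitting.

*Proof.* (i) Let $v\in Mw$ with $\|w_2-\bar\varphi\|\le26R_2$ and $\|v_1\|\le2R_2$. Put $u=w_1+v_2$. Then $w_2\in Au$ and $w_2=\Phi^*\eta+v_1$ for some $\eta\in\mathbb R^d$. By (3.5) and pointwise monotonicity,
$$\Delta=\int_0^{t_f}|u-\bar u|\,|w_2-\bar\varphi|\,dt .$$
Below, the positive constants $c_i$ depend only on the problem and $R$.

*Primal estimate.* This is a standard argument for bang-bang controls; compare [23]. Let $h=\big||\bar\varphi|-1\big|$. By transversality, the set $\{h\le\tau\}$ has measure at most $c_1\tau$ for every $\tau>0$. Wherever $u\ne\bar u$, we have $|w_2-\bar\varphi|\ge h$. Hence
$$\|u-\bar u\|^2\le2\|u-\bar u\|_{L^1}\le4c_1\tau+2\Delta/\tau .$$
Optimizing in $\tau$ gives
$$\|w_1-\bar u\|\le\|v_2\|+c_2\Delta^{1/4}.\tag{5.1}$$

*Dual estimate.* The number $e=|\eta-\bar\eta|$ is bounded, because $\Phi^*$ is injective. Suppose $e>0$. By the spanning condition and continuity, there are an index $l$ and a sign $s$ such that $s(\Phi^*\eta-\bar\varphi)\ge c_3e$ on a neighborhood of $t_l$ of fixed size.

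By transversality, there is an open interval $I$ in this neighborhood, with endpoint $t_l$ and length $c_4e$, on which
$$0<s(\bar\varphi(t_l)-\bar\varphi)\le c_3e/2 .$$
At a point of $I$ where $|v_1|\le c_3e/4$, the values $w_2$ and $\bar\varphi$ lie strictly on opposite sides of $\bar\varphi(t_l)=\pm1$. At such a point $|u-\bar u|\ge1$ and $|w_2-\bar\varphi|\ge c_3e/4$.

Either these points fill half of $I$, and then $\Delta\ge c_5e^2$, or the remaining points do, and then $\|v_1\|^2\ge c_5e^3$. Therefore
$$\|w_2-\bar\varphi\|\le\|v_1\|+c_6\big(\Delta^{1/2}+\|v_1\|^{2/3}\big).\tag{5.2}$$

*The schedule.* Take $\rho^j=(2R_12^{-j},2R_24^{-j})$ and $\kappa_j=\Lambda2^j$ with $\Lambda\ge4$. Under (3.1), using (3.6),
$$\|v_1\|\le c_78^{-j}/\Lambda,\qquad\|v_2\|\le c_74^{-j}/\Lambda,\qquad\Delta\le c_716^{-j}/\Lambda .$$
By (5.1) and (5.2), the two errors are at most $c_8\Lambda^{-1/4}2^{-j}$ and $c_8\Lambda^{-1/2}4^{-j}$. For large $\Lambda$ this gives (3.2) for all $j$. Corollaries 3.9 and 3.8 now prove (i).

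(ii) Since $C=0$, the map $T_\gamma$ is firmly nonexpansive, and so $(z_k)$ is bounded. The functions $r_k=y_k-(2x_k-z_k)$ form a bounded sequence in the finite-dimensional space $\operatorname{ran}\Phi^*$ of smooth functions. Their Lipschitz constants are therefore bounded.

We have $x_k(t)=\pi(z_k(t))$ for a firmly nonexpansive function $\pi\colon\mathbb R\to\mathbb R$, and
$$z_{k+1}=(1-\lambda_k)z_k+\lambda_k\pi(z_k)+\lambda_kr_k .$$
The scalar map $(1-\lambda_k)I+\lambda_k\pi$ is nonexpansive. Thus $z_k$, $x_k$ and $y_k$ have Lipschitz constants $O(k+1)$.

The control $\bar u$ is locally constant on each side of $t_1$ and jumps by 1 there. Each of $x_k$ and $y_k$ therefore differs from $\bar u$ by at least $1/4$ on an interval of length at least $c'/(k+1)$. This proves (ii). □

## 6. Conclusions

Comparing primal and dual displacements is enough to tune three-operator and primal-dual splitting almost as well as a user who knows the error bounds at a solution. This gives the accelerated Davis–Yin rate without the strong monotonicity constant. It also gives optimal exponents under power growth, and a quadratic improvement over fixed-step alternated inertia on nondegenerate minimum-fuel problems.

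The comparison is with guarantees derived from error bounds, not with arbitrary stepsize sequences on a single instance. Error bounds relative to a non-isolated solution set are not covered. We do not know whether the factor $\log^2m$ in Corollary 3.8 can be removed. The constants have not been optimized, and the algorithm has not been tested numerically.

## References

[1] B. Adcock, M. J. Colbrook and M. Neyra-Nesterenko, *Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods*, arXiv:2301.02268.

[2] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy, *Practical large-scale linear programming using primal-dual hybrid gradient*, Adv. Neural Inf. Process. Syst. **34** (2021).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] Y. Carmon and O. Hinder, *Making SGD parameter-free*, Proc. Conference on Learning Theory, 2022.

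[5] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vis. **40** (2011), 120–145.

[6] L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, J. Optim. Theory Appl. **158** (2013), 460–479.

[7] D. Davis and W. Yin, *A three-operator splitting scheme and its optimization applications*, Set-Valued Var. Anal. **25** (2017), 829–858.

[8] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. Conference on Learning Theory, 2020.

[9] O. Fercoq, *Monitoring the convergence speed of PDHG to find better primal and dual step sizes*, arXiv:2403.19202.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

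[11] B. S. He, H. Yang and S. L. Wang, *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, J. Optim. Theory Appl. **106** (2000), 337–356.

[12] A. Juditsky and Y. Nesterov, *Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization*, Stoch. Syst. **4** (2014), 44–80.

[13] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[14] D. A. Lorenz and Q. Tran-Dinh, *Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence*, Comput. Optim. Appl. **74** (2019), 67–92.

[15] H. Lu and J. Yang, *Restarted Halpern PDHG for linear programming*, arXiv:2407.16144.

[16] S. Matsushita, *Convergence analysis of an alternated inertial three-operator splitting algorithm with applications to optimal control problems*, Linear Nonlinear Anal. **9** (2023), 39–64.

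[17] M. Nagahara, *Sparsity Methods for Systems and Control*, now publishers, 2020.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. International Conference on Machine Learning, 2022.

[20] J. Renegar and B. Grimmer, *A simple nearly optimal restart scheme for speeding up first-order methods*, Found. Comput. Math. **22** (2022), 211–256.

[21] A. Sadiev, L. Condat and P. Richtárik, *A unified primal-dual recipe for accelerating three-operator splitting methods*, arXiv:2605.26985.

[22] B. C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Adv. Comput. Math. **38** (2013), 667–681.

[23] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var. **17** (2011), 858–886.

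[24] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. **29** (2016).

[25] Y. Xu, M. Liu, Q. Lin and T. Yang, *ADMM without a fixed penalty parameter: faster convergence with new adaptive penalization*, Adv. Neural Inf. Process. Syst. **30** (2017).
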